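# Entropy and mutual information in exponentially deep sign networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a random neural network without any noise remembers of its input, and for how many layers. For sign activations, Gaussian weights and width $n$, we prove three results. (i) The replica formula for the entropy of a layer, known so far at fixed depth, holds at depth $L$ if and only if $\log L=o(n)$. In this range the entropy settles on a plateau $nh_*>0$. (ii) The input is forgotten at depth $e^{n\tau_*+o(n)}$, where $\tau_*$ is explicit and strictly smaller than $h_*$. (iii) Beyond the square root of that depth, on the exponential scale, we find the total entropy up to $o(1)$ nats. It is given by Kingman's coalescent, and it falls by one bit each time the depth doubles until only a few bits remain.

Gabrié et al. [1] gave a replica formula for the entropy of the hidden layers of a wide network and used it to study compression. With continuous activations, the mutual information between input and layer is finite only if noise is added, and they note that the choice of noise is partly arbitrary. Sign activations need no such choice. The mutual information is then the entropy of the layer, and it decreases only when different inputs are sent to the same point.

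This raises a question that no fixed-depth formula can settle: how far does this compression go, and how fast? Section 1 states the results and Section 2 explains their mechanism. The proofs are in the Supplementary Material.

## 1 Noiseless multi-layer model and main results

**A deterministic multi-layer model—** Let $X=T_0$ be uniform on $\{\pm1\}^n$ and let
$$T_\ell=\operatorname{sign}(W_\ell T_{\ell-1}),$$
where the $n\times n$ matrices $W_\ell$ have independent $\mathcal N(0,1/n)$ entries. Write $\mu_\ell$ for the law of $T_\ell$ given the weights $W$. Then $p_\ell=\mu_\ell(T_\ell)$ is the fraction of inputs with the same image as $X$, and it is nondecreasing in $\ell$. We study
$$H_L=H(T_L\mid W)=I(X;T_L\mid W)=\mathbb E\log(1/p_L).$$

The results also hold for standard Gaussian inputs. For any nonzero input, $T_1$ is uniform once $W_1$ is averaged out, so the entropy at depth $L$ is at most $H_{L-1}$. A Gaussian input points in the direction of a randomly rotated $X$, and conditioning on the rotation gives the lower bound $H_L$.

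**Replica formula—** Let $w,\xi,\xi'$ be independent standard Gaussians and $\sigma=\operatorname{sign}(\sqrt q\,w+\sqrt{1-q}\,\xi)$. Define
$$J(q,s)=I(\sigma;\sqrt s\,\sigma+\xi'\mid w),\qquad J(q,\infty)=H(\sigma\mid w),$$
$$G(r,s)=\max_{q\in[0,1]}\Big[J(q,s)-\frac r2(1-q)\Big],$$
and set
$$\mathcal I_0(s)=G(0,s),\qquad \mathcal I_{K}(s)=\inf_{r\ge0}\big[\mathcal I_{K-1}(r)+G(r,s)\big],\qquad h_K=\mathcal I_K(\infty).\tag{1}$$
Unrolling (1) gives the replica potential of [1], with $r$ and $1-q$ in the roles of $A$ and $V$. Since $G(0,0)=0$, the functions $\mathcal I_K$ decrease with $K$. We write $\mathcal I_*=\lim\mathcal I_K$ and $h_*=\lim h_K$.

**Theorem 1 (Replica formula at subexponential depth).** *For every $\eta>0$ there is $\tau>0$ such that, for all large $n$,*
$$|H_L/n-h_L|\le\eta\qquad\text{for all }1\le L\le e^{\tau n}.$$

In particular $H_L/n\to h_*$ whenever $L\to\infty$ and $\log L=o(n)$.

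**Exponential depths—** Let $\kappa(q)=\frac2\pi\arcsin q$. The overlap $q_\ell=T_\ell\cdot T'_\ell/n$ between the images of two inputs is a Markov chain: given $q_\ell$, each neuron of the next layer agrees on the two inputs independently with probability $(1+\kappa(q_\ell))/2$. The states $\pm1$ are absorbing. Let $1-\varepsilon_n$ be the largest eigenvalue of the transition matrix restricted to the other $n-1$ states.

Let $D(x\|y)$ be the relative entropy between $\pm1$ variables of means $x$ and $y$, and put
$$\tau_*=\inf\Big\{\sum_{j=1}^kD\big(q_j\,\|\,\kappa(q_{j-1})\big):\ k\ge1,\ q_0=0,\ |q_1|,\dots,|q_{k-1}|<1,\ q_k=1\Big\}.\tag{2}$$

**Theorem 2 (End of the plateau).** *There are $c,\tau_0>0$ such that, for each $\tau\in(0,\tau_0]$ and all large $n$,*
$$H_L\le n(h_*-c\sqrt\tau)\qquad\text{for all }L\ge e^{\tau n}.$$
*Moreover $H_L\ge n\tau_*-\log L-o(n)$ uniformly in $L\ge1$, and $0<\tau_*<h_*<\log2$.*

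Together, the two theorems show that $H_L/n-h_L\to0$ if and only if $\log L=o(n)$.

**The forgetting law—** In Kingman's coalescent [2], every pair of blocks merges at rate one. Started from infinitely many singletons, it has a finite number $\mathcal N_t$ of blocks at time $t>0$, and $t\mathcal N_t\to2$ as $t\to0$. Given $\mathcal N_t$, the block frequencies are uniform on the simplex. Their mean entropy is therefore
$$\mathcal H(t)=\mathbb E\sum_{j=2}^{\mathcal N_t}\frac1j .$$

**Theorem 3 (Forgetting law).** *We have $\varepsilon_n=e^{-n\tau_*+o(n)}$, and for every $\delta>0$*
$$\sup_{L\ge e^{n(\tau_*/2+\delta)}}\big|H_L-\log2-\mathcal H(\varepsilon_nL)\big|\longrightarrow0 .$$
*If $L$ is in this range and $\varepsilon_nL\to0$, then, with $\gamma$ Euler's constant,*
$$H_L=\log\frac{4}{\varepsilon_nL}-1+\gamma+o(1).$$

Here the entropy is not divided by $n$. The term $\log2$ is a bit that is never lost, because the network is an odd function. A rough numerical evaluation, used nowhere in the proofs, gives $h_1\approx0.59$, $h_*\approx0.53$ and $\tau_*\approx0.455$.

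## 2 The mechanism of compression

Call *cells* the preimages of points under a stretch of $K$ layers. Typical cells of a long stretch have measure about $e^{-nh_*}$. Once the data occupy fewer than $e^{nh_*}$ points, a typical stretch rarely merges them, because the network makes distinct points nearly orthogonal again. This produces the plateau.

At exponential depth, rare events take over. Unusually large cells absorb the data and end the plateau with infinite slope. Much later, points merge only two at a time, which gives the coalescent. Propositions 6 and 7 below bound the entropy at any depth by the cell sizes at a fixed depth. They parallel the random-coding and sphere-packing bounds of channel coding [3], with $\frac1n\log L$ as the error exponent.

**Other related works—** The multi-layer formula was predicted in [4]. It was proved for one layer in [5], for two in [1], and for any fixed number of layers by Chen and Xia [6], with smooth activations and a noisy output. The fixed-depth limit in Proposition 4 is the noiseless sign version of their theorem, and we do not claim it as new. We derive it because we also need an exponential tail bound. The derivation applies the adaptive interpolation of [7], one neuron at a time, to a moment of order slightly above one. That such moments are replica symmetric is known for spin glasses [8]. To our knowledge, the formula had not been proved at any depth growing with the width.

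The overlap chain and the constant $\tau_*$ appear in the physics of recurrent networks, where they are used to predict cycle lengths [9, 10]. Decorrelation of pairs in deep networks is studied in [11, 12], and worst-case recovery through deep ReLU networks in [13]. The inequality $\tau_*<h_*$ shows that the pair-merging rate does not give the plateau. For compositions of uniform random maps, coalescent statistics go back to [14]. Our comparison of triple with binary mergers follows Möhle's criterion [15].

## 3 Conclusion and perspectives

A noiseless random sign network loses an extensive amount of information in its first layers. It then loses essentially nothing until the depth is exponential, and finally loses one bit per doubling of the depth.

One range is not determined exactly. For $L=e^{\tau n}$ with $0<\tau\le\tau_*/2$, we have bounds on $H_L/n$ but no formula. By Theorem 1 and $\tau_*<h_*$, the line $\tau_*-\tau$ given by Theorem 3 cannot extend to $\tau=0$. Finding where it stops remains open.

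# Supplementary Material

The letters $c,C$ denote positive constants that do not depend on $n$.

## S1 Fixed depth by adaptive interpolation

### S1.1 Scalar channels

A *weight* is a function $g(y,z)\ge0$, together with a law for $y$, such that $\mathbb Eg=1$ and $\mathbb Eg^2<\infty$ when $z\sim\mathcal N(0,1)$ is independent of $y$. Put
$$A_q=\mathbb E_\xi\,g(y,\sqrt q\,w+\sqrt{1-q}\,\xi),\qquad\Psi(q)=\mathbb EA_q\log A_q,\qquad J_g(q)=\Psi(1)-\Psi(q).$$
The function $\Psi$ is continuous, since $A_q$ can be realized as an $L^2$-continuous martingale in $q$. Define $G_g(r)$ from $J_g$ as in the main text. It is convex and $\frac12$-Lipschitz.

We obtain $J_g=J(\cdot,s)$ from $g_s=\exp(\sqrt s\,y\operatorname{sign}z-s/2)$ with $y\sim\mathcal N(0,1)$. For $s=\infty$ we use $g_\infty=2\cdot\mathbf 1\{yz>0\}$ with $y$ uniform on $\pm1$.

**Lemma 1.** *$J(\cdot,s)$ is nonincreasing and concave.*

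*Proof.* Split a standard Gaussian into independent parts $z=v+\xi_1+\xi_2+\xi_0$, the first three of variances $q-b$, $b$, $b$. Let $Y$ be the channel output. By the chain rule and independence,
$$J(q,s)-J(q+b,s)=I(\xi_1;Y\mid v,\xi_2)\ge I(\xi_1;Y\mid v)=J(q-b,s)-J(q,s)\ge0.\qquad\square$$

**Lemma 2 (One more neuron).** *Let $\nu$ be a probability on $\{\pm1\}^n$ with mean $\bar x$ and covariance $\Gamma$, and let $q=|\bar x|^2/n$. For $\mathbf w\sim\mathcal N(0,I/n)$ put $A=\int g(y,\mathbf w\cdot x)\,\nu(dx)$. Then $\mathbb EA=1$, $\mathbb EA^2\le\mathbb Eg^2$, and*
$$|\mathbb EA\log A-\Psi(q)|\le\omega(\operatorname{tr}\Gamma^2/n^2),$$
*where $\omega$ is concave and increasing, depends only on $g$, and has $\omega(0+)=0$.*

*Proof.* The moment statements hold because each $\mathbf w\cdot x$ is standard Gaussian. Let $k(u)=\mathbb E\,g(y,z)g(y,z')$ for standard Gaussians of correlation $u$. The Hermite expansion shows that $k$ is continuous on $[-1,1]$. Realize $A_q$ with $\mathbf w\cdot\bar x$ in place of $\sqrt q\,w$. With $\langle\cdot\rangle$ the average over independent $x,x'\sim\nu$,
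$$\mathbb E(A-A_q)^2=\langle k(x\cdot x'/n)\rangle-2\langle k(x\cdot\bar x/n)\rangle+k(q).$$
Both random arguments of $k$ have mean $q$ and variance at most
$$(\operatorname{tr}\Gamma^2+2\bar x^\top\Gamma\bar x)/n^2\le3(\operatorname{tr}\Gamma^2)^{1/2}/n.$$
So $A-A_q$ is uniformly small in $L^2$ when $\operatorname{tr}\Gamma^2/n^2$ is small. The bounded second moments give the claim. $\square$

### S1.2 Interpolating problem and overlap concentration

Let $\mu$ be a random probability on $\{\pm1\}^n$. Independently, take a standard Brownian motion $Y_r$ in $\mathbb R^n$ and i.i.d. pairs $(y_j,\mathbf w_j)$. Define
$$Z=\int\mu(dx)\,e^{x\cdot Y_r-rn/2}\prod_{j\le k}g(y_j,\mathbf w_j\cdot x),$$
$$i_m(k,r)=\frac r2+\frac kn\Psi(1)-\frac1{mn}\log\mathbb EZ^{1+m},\qquad m\in[0,\tfrac12].$$
At $m=0$, read $\frac1m\log\mathbb EZ^{1+m}$ as $\mathbb EZ\log Z$. Jensen's inequality gives $i_m\le i_0$.

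Let $\bar x,\Gamma,q$ refer to the normalized integrand of $Z$. Let $\mathbf E$ and $\mathbf{Var}$ refer to the law reweighted by $Z^{1+m}$, and put $\bar q(k,r)=\mathbf Eq$. Itô's formula gives $dZ=Z\,\bar x\cdot dY$ and $d\bar x=\Gamma(dY-\bar x\,dr)$. Applying it to $Z^{1+m}$ and $Z^{1+m}|\bar x|^2$ yields
$$\partial_ri_m=\frac{1-(1+m)\bar q}2,\qquad\partial_r\bar q=\frac{m(1+m)n}2\mathbf{Var}\,q+\frac1n\mathbf E\big[\operatorname{tr}\Gamma^2+2m\,\bar x^\top\Gamma\bar x\big].\tag{3}$$
So $\bar q$ is nondecreasing in $r$, and $i_m$ is concave and $\frac12$-Lipschitz in $r$.

Put $e(k,r)=\mathbf E\,\omega(\operatorname{tr}\Gamma^2/n^2)$. Let $b$ be uniform on $[0,n^{-1/2}]$, and let $r(b)\ge0$ have derivative at least $1$. Since $\int\partial_r\bar q\,dr\le1$, (3) gives
$$\mathbb E_b\,e(k,r(b))\le\omega(n^{-1/2}),\qquad\mathbb E_b\,\mathbf{Var}_{k,r(b)}\,q\le\frac{2}{m\sqrt n}\quad(m>0).\tag{4}$$

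Increasing $k$ by one multiplies $Z$ by the variable $A$ of Lemma 2. From $\log u\le u-1$ and $A^{1+m}\le A+mA\log A+Cm^2(1+A^2)$, we obtain
$$n[i_m(k+1,r)-i_m(k,r)]\ge\mathbf EJ_g(q)-e(k,r)-Cm.\tag{5}$$
For $m=0$, the left side is also at most $\mathbf EJ_g(q)+e(k,r)$.

### S1.3 Matching upper and lower bounds

**Proposition 3 (One layer).** *The following hold uniformly in $\mu$.*

*(a) For every weight $g$ and $r\ge0$, $\;i_0(n,0)\le i_0(0,r)+G_g(r)+o(1)$.*

*(b) For $g=g_s$ and $\eta>0$ there are $R,C$ such that, for each fixed $m\in(0,\frac12]$,*
$$i_m(n,0)\ge\min_{r\le R}[i_m(0,r)+G(r,s)]-2\eta-Cm-o(1).$$

*Proof.* (a) Take $r_k=b+r(1-k/n)$. By (3), the upper version of (5), and $J_g(q)\le G_g(r)+\frac r2(1-q)$,
$$n[i_0(k+1,r_{k+1})-i_0(k,r_k)]\le G_g(r)+e(k,r_{k+1})+\frac r2\big[\bar q(k,r_k)-\bar q(k,r_{k+1})\big].$$
Since $\bar q$ is monotone with values in $[0,1]$, the last bracket has $b$-average at most $r/\sqrt n$. Sum over $k$, average over $b$, and use (4) and the Lipschitz bound.

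(b) By Lemma 1, a Bernstein polynomial $\hat J$ of $J(\cdot,s)$ is concave and nonincreasing. Choose one within $\eta$ of $J$, and let $R=2\max|\hat J'|$. Starting from $r_n=b$, define backwards
$$q_k=\bar q(k,r_{k+1}),\qquad\rho_k=-2\hat J'(q_k),\qquad r_k=r_{k+1}+\rho_k/n.$$
Each $\rho_k$ is nondecreasing in $r_{k+1}$. Hence $dr_k/db\ge1$ and (4) applies. By (3) and (5), up to an error whose $b$-average is $o(1)$ uniformly in $k$,
$$n[i_m(k+1,r_{k+1})-i_m(k,r_k)]\ge\hat J(q_k)-\frac{\rho_k}2(1-q_k)-\eta-Cm\ge G(\rho_k,s)-2\eta-Cm.$$
The second inequality holds because $q_k$ maximizes the concave function $\hat J(q)-\rho_k(1-q)/2$. Convexity gives $\frac1n\sum_kG(\rho_k,s)\ge G(r_0-b,s)$, and $r_0-b\le R$. Sum over $k$ and average over $b$. $\square$

**Proposition 4 (Fixed depth).** *Fix $K$, and let $\boldsymbol\xi\sim\mathcal N(0,I)$. Then $\frac1nI(T_K;\sqrt s\,T_K+\boldsymbol\xi\mid W)\to\mathcal I_K(s)$ and $H_K/n\to h_K$. For every $\eta>0$ there is $m\in(0,\frac12]$ such that, for large $n$,*
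$$\mathbb E\,p_K^m\le e^{-mn(h_K-\eta)}.\tag{6}$$

*Proof.* Let $i^\ell_m(s)$ be $i_m(n,0)$ for $\mu=\mu_{\ell-1}$ and $g=g_s$. For finite $s$, it equals $i_m(0,s)$ for $\mu=\mu_\ell$, and we use this to define $i^0_m$. Then $ni_0^\ell(s)$ is the mutual information in the statement, and
$$i^\ell_0(\infty)=H_\ell/n,\qquad i_m^\ell(\infty)=-\frac1{mn}\log\mathbb E\,p_\ell^m.$$
Since $\mu_0$ is a product measure, $i^0_m(s)$ does not depend on $n$. It tends to $i_0^0(s)=G(0,s)$ as $m\to0$. Induction on $\ell$ with Proposition 3 now gives
$$\limsup_ni_0^\ell(s)\le\mathcal I_\ell(s)\le\liminf_{m\to0}\liminf_ni_m^\ell(s).$$
For the second inequality, the Lipschitz bounds reduce the minimum over $[0,R]$ to a finite grid. Finally use $i_m\le i_0$. $\square$

## S2 From fixed to exponential depth

### S2.1 Collisions are local in depth

**Lemma 5.** *Let $\delta\in(0,\frac12)$. For every large $K$, then every large $n$, and from any initial state, the probability that $\delta<|q_\ell|<1-\delta$ for all $\ell=0,\dots,K-1$ is at most $e^{-n}$.*

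*Proof.* In this zone $|\kappa(q)|\le|q|-d$ for some $d>0$. Put $\Delta_\ell=|q_\ell-\kappa(q_{\ell-1})|$. The event forces $\sum_{\ell=1}^{K-1}\Delta_\ell\ge d(K-1)-1$. Hoeffding's lemma gives $\mathbb E[e^{dn\Delta_\ell}\mid q_{\ell-1}]\le2e^{nd^2/2}$. So the probability is at most $2^K\exp(nd-nd^2(K-1)/2)$. $\square$

Define $u_L(M)=\mathbb E\min(1,Mp_L)$.

**Proposition 6.** *Let $\eta>0$. For every large $K$, then every large $n$, and all $L,M\ge1$,*
$$u_L(M)\le7KL\,u_K(Me^{\eta n}).$$

*Proof.* Call $t,t'\in\{\pm1\}^n$ *close* if $|t\cdot t'|\ge(1-\delta)n$, and let $V$ be the number of points close to a given one. Put $V'=(n+1)e^{nD(\delta\|0)}$. Choose $\delta$ so that $V'V^2\le e^{\eta n}$ for large $n$, and take $K$ as in Lemma 5.

Let $b_k$ be the $\mu_k$-mass of the points close to $T_k$. If $b_k>\lambda$, then $T_k$ is close to an atom of mass above $\lambda/V$. The points of mass at most $\lambda/V^2$ that are close to this atom together weigh less than it does. Hence $\mathbb P(b_k>\lambda)\le2\mathbb P(p_k>\lambda/V^2)$, and integration gives
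$$\mathbb E\min(1,Mb_k)\le2u_k(MV^2).\tag{7}$$

Given $(X,W)$, $p_L$ is the probability that an independent input $X'$ has $T'_L=T_L$. Consider the first layer at which the two images are close. One of the following must occur:

1. The overlap stays in the zone of Lemma 5 for $K$ layers, starting from some $\ell<L$.
2. The images are close at some layer $k\le K$.
3. For some $\ell<L$ and $1\le k\le K$, we have $|q_\ell|\le\delta$ and the images are close at layer $\ell+k$.

The function $x\mapsto\min(1,Mx)$ is concave and subadditive, so we may bound these events separately. The first kind contributes at most $L\min(1,Me^{-n})\le Lu_K(M)$, because $p_K\ge2^{-n}$. By (7), the second contributes at most $2(K+1)u_K(MV^2)$.

For the third, fix $\ell,k$ and let $F$ be the map formed by layers $\ell+1,\dots,\ell+k$. Its law is unchanged if we precompose it with an independent uniform signed permutation $O$. The point $OT_\ell$ is then uniform. Given $T_\ell$, $T'_\ell$ and $OT_\ell$, the point $OT'_\ell$ is uniform among those at overlap $q_\ell$ with $OT_\ell$. If $|q_\ell|\le\delta$, this law is at most $V'$ times the uniform law on the cube.

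Apply Jensen's inequality to the average over $O$ given $OT_\ell$. The contribution of $(\ell,k)$ is at most
$$\mathbb E\min(1,MV'b_k)\le2u_K(MV'V^2).$$
There are at most $LK$ such terms. $\square$

**Proof of Theorem 1.** Take $K$ as in Proposition 6 with $h_K\le h_*+\eta$, and then $m$ from (6). Let $M=\max(1,e^{n(h_*-3\eta)})$. If $M>1$, then $\min(1,x)\le x^m$ gives
$$\mathbb P(p_L\ge1/M)\le u_L(M)\le7KLe^{-m\eta n}.$$
So for large $n$ and $K\le L\le e^{m\eta n/2}$,
$$h_*-4\eta\le H_L/n\le H_K/n\le h_*+2\eta.$$
Proposition 4 covers $L<K$, and $\eta$ is arbitrary. $\square$

### S2.2 Large cells absorb the data

**Proposition 7.** *For all $a\in(0,1]$ and $j,K\ge1$, with $\pi=\mathbb P(p_K\ge a)$,*
$$H_{jK}\le\log(2n/a)+1+ne^{-j\pi/2}.$$

*Proof.* Call an atom *light* if its mass is at most $a/(2n)$. Let $\nu$ be the restriction of $\mu_{iK}$ to light atoms and $M_i$ its mass. The sequence $M_i$ is nonincreasing.

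Suppose $M_i\ge1/n$. Write the next $K$ layers as $F\circ O$, as above. A cell $S$ of $F$ with uniform measure $|S|\ge a$ has $\mathbb E_O\,\nu(O^{-1}S)=M_i|S|\ge a/n$. Therefore
$$\mathbb E_O\Big[\nu(O^{-1}S)\,\mathbf 1\Big\{\nu(O^{-1}S)>\frac a{2n}\Big\}\Big]\ge\frac{M_i|S|}2.$$
Summing over these cells, an expected mass of at least $M_i\pi/2$ ceases to be light. It follows that $\mathbb E[M_j\mathbf 1\{M_j\ge1/n\}]\le(1-\pi/2)^j$, and so
$$\mathbb P\big(p_{jK}\le a/(2n)\big)=\mathbb EM_j\le1/n+e^{-j\pi/2}.$$
Conclude with $\log(1/p_{jK})\le n$. $\square$

**Proposition 8.** *We have $h_*<\log2$. There is $c>0$ such that, for each small $\delta>0$, some $K$ satisfies, for large $n$,*
$$\mathbb P\big(p_K\ge e^{-n(h_*-c\delta)}\big)\ge e^{-3\delta^2n}.$$

The proof uses $h_*>0$, which we establish first. The method of types bounds each transition of the overlap chain by $e^{-nD(q'\|\kappa(q))}$. Independent uniform inputs correspond to one step from overlap $0$. Hence $\mathbb Ep_K\le(n+1)^{K+1}e^{-n\tau_*}$, and Proposition 6 with $M=1$ gives
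$$\mathbb Ep_L\le Le^{-n\tau_*+o(n)}\qquad\text{uniformly in }L\ge1.\tag{8}$$
Every path in (2) crosses the level $|q|=\frac12$, so $\tau_*\ge D(\frac12\|\frac13)>0$. Jensen's inequality and Proposition 4 give $h_*\ge\tau_*$.

*Proof of Proposition 8.* Write $J=J(\cdot,\infty)$ and $G=G(\cdot,\infty)$.

*Step 1: the infimum $h_*=\inf_r[\mathcal I_*(r)+G(r)]$ is attained.* The event $|w|\le\sqrt{1-q}$ shows that $J(q)\ge c\sqrt{1-q}$. So $G(r)\ge c/r$ for large $r$. By Proposition 4 and subadditivity of conditional entropy,
$$h_K-\mathcal I_K(r)\le H(\sigma\mid\sqrt r\,\sigma+\xi'),$$
which is exponentially small in $r$. Thus there is $\bar r$ such that $\mathcal I_{K-1}(r)+G(r)\ge h_{K-1}$ for all $K$ and $r\ge\bar r$.

Let $v=\min_{r\le\bar r}[\mathcal I_*(r)+G(r)]$, so that $v\le G(0)=h_0$. Then (1) gives $h_K\ge\min(v,h_{K-1})$. By induction $h_*\ge v$, so the infimum is attained at some $r_*$.

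*Step 2: the optimal overlap is interior.* The function $J$ is concave, analytic on $(0,1)$, and has infinite slope at $1$. It is therefore strictly concave, and the maximum defining $G(r_*)$ is attained at a unique $q_*<1$.

Pinsker's inequality gives $\log2-J(q)\ge\kappa(q)/2\ge q/\pi$. So $G(r)=\log2-r/2$ for $r\le2/\pi$. Also $\mathcal I_*$ is concave by Proposition 4, and $\mathcal I_*(r)\le\mathcal I_0(r)<r/2$ for $r>0$. It follows that $h_*<\log2$ and $r_*>0$. If $q_*$ were $0$, the right derivative of $\mathcal I_*+G$ at $r_*$ would be at most $\mathcal I_*(r_*)/r_*-\frac12<0$. Hence $0<q_*<1$.

*Step 3: tilting the margins.* Let $\psi(z)=1$ if $|z|$ exceeds its Gaussian median, and $\psi(z)=-1$ otherwise. Consider the weight $g=g_\infty(1+\delta\psi)$. It has $\Psi(1)\le\log2+\delta^2$. Positivity of relative entropy gives $\mathbb EA_q\log A_q\ge\mathbb EA_q\log A_q^\infty$, where $A^\infty_q$ belongs to $g_\infty$. Therefore
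$$J_g(q)\le J(q)-\delta\Lambda(q)+\delta^2,\qquad\Lambda(q)=\mathbb E\Big[\psi(z)\log\Phi\Big(\sigma w\sqrt{\tfrac q{1-q}}\Big)\Big].$$
Here $z=\sqrt q\,w+\sqrt{1-q}\,\xi$, $\Phi$ is the Gaussian distribution function, and $\Lambda(0)=\Lambda(1)=0$.

Given $z$, we have $\sigma w\sim\mathcal N(\sqrt q\,|z|,1-q)$. So the conditional mean of the logarithm is strictly increasing in $|z|$, and $\Lambda$ is positive and continuous on $(0,1)$. By Step 2, there is $c>0$ with $G_g(r_*)\le G(r_*)-3c\delta$ for small $\delta$.

Choose $K$ with $\mathcal I_{K-1}(r_*)<\mathcal I_*(r_*)+c\delta$. Proposition 3(a) with $\mu=\mu_{K-1}$ gives $i_0(n,0)\le h_*-2c\delta$ for large $n$.

Let $\tilde{\mathbb P}$ have density $\prod_j(1+\delta\psi(z_j))$ with respect to $\mathbb P$, where $z=W_KT_{K-1}$. By Bayes' rule, $ni_0(n,0)$ is the $\tilde{\mathbb P}$-mean relative entropy, with respect to $\mu_{K-1}$, of the posterior of $T_{K-1}$ given $(T_K,W)$. This posterior is supported on a set of $\mu_{K-1}$-measure $p_K$. Hence
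$$\tilde{\mathbb E}\log(1/p_K)\le n(h_*-2c\delta).$$
By Markov's inequality, the event in the statement has $\tilde{\mathbb P}$-probability at least $c\delta$. The $z_j$ are i.i.d. under $\tilde{\mathbb P}$, so the density is at most $e^{2\delta^2n}$ with $\tilde{\mathbb P}$-probability tending to one. Changing measure finishes the proof. $\square$

**Proof of Theorem 2.** The upper bound follows from Propositions 7 and 8 with $\delta=\sqrt\tau/2$. The lower bound follows from (8) by Jensen's inequality. Together they give $\tau_*-\tau\le h_*-c\sqrt\tau$ for all small $\tau$, so $\tau_*<h_*$. $\square$

## S3 Proof of the forgetting law

Inputs are in the same *class* at a layer if their images agree up to a global sign. Let $\zeta$ be the first layer at which two given inputs are in the same class. The network is odd, so the class of $X$ has measure $\bar p=2p_L$, and
$$H_L=\log2+\mathbb E\log(1/\bar p).$$
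Write $\varepsilon=\varepsilon_n$, $B=\lceil e^{\log^3n}\rceil$ and $s=\varepsilon B$.

### S3.1 Binary and multiple mergers

For $k\le4$ inputs, the *type* of a layer counts the neurons showing each of the $2^k$ sign patterns. It is a Markov chain with multinomial transitions. Let $\nu^\circ$ be a most likely type of independent uniform inputs. Its probability is at least $(n+1)^{-16}$. For $k=2$, choose it so that its overlap $q^\circ$ satisfies $|q^\circ|\le1/n$.

**Lemma 9.** *There are $t_0=O(\log n)$ and $\alpha=e^{-O(\log^2n)}$ such that, from any $k\le4$ points in distinct classes, the type after $t_0$ layers is $\nu^\circ$ with probability at least $\alpha$.*

*Proof.* Follow the mode of the multinomial law at each step. It has probability at least $(n+1)^{-16}$, and its counts are within $O(1)$ of their means. So every overlap follows $q\mapsto\kappa(q)+O(1/n)$. We have:

- $1-\kappa(1-2/n)\ge4/(\pi\sqrt n)$;
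- $1-\kappa(q)\ge\frac43(1-q)$ on $[\frac12,1]$;
- $\kappa(q)\le\frac23q$ on $[0,\frac12]$.

After $O(\log n)$ steps, all overlaps are therefore $O(1/n)$, and they remain so. The pattern probabilities are then $2^{-k}(1+O(1/n))$, so the next type is $\nu^\circ$ with probability at least $c(n+1)^{-16}$. $\square$

**Lemma 10 (Pairs).** *Uniformly in $|q|<1$ and $B\le\ell\le2B$, we have $\mathbb P_q(\zeta=\ell)=(1+o(1))\varepsilon$. Moreover $\varepsilon=e^{-n\tau_*+o(n)}$.*

*Proof.* Let $Q$ be the restricted transition matrix. Let $\varpi$ and $v$ be its left and right Perron vectors, normalized by $\sum\varpi=1$ and $\max v=1$. The one-step merging probability $f(q)$ lies in $[2^{1-n},2e^{-\sqrt n/2}]$, and $\varpi(f)=\varepsilon$.

The chain $|q_\ell|$ is stochastically monotone. Indeed, its transition probability to $j/n$ is proportional to a fixed weight times $\cosh(j\operatorname{artanh}\kappa(|q|))$, and these laws have monotone likelihood ratios. Hence $v(q^\circ)=1$, and Lemma 9 gives $v\ge\alpha$.

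The Markov kernel $Q(q,q')v(q')/((1-\varepsilon)v(q))$ then reaches $q^\circ$ in $t_0$ steps with probability at least $\alpha$. After $B-1$ steps it is within $\alpha e^{-n^2}$ of equilibrium in total variation. Applying this to $f/v$ and $1/v$ gives
$$\mathbb P_q(\zeta=\ell\mid\zeta\ge\ell)=\varepsilon+O(e^{-n^2}).$$
Since $\mathbb P_q(\zeta\le2B)\le4Be^{-\sqrt n/2}\to0$, the first claim follows.

With (8), it gives $\varepsilon\le e^{-n\tau_*+o(n)}$. Conversely, monotonicity gives $\mathbb P_{q^\circ}(\zeta\le k)\le\mathbb P_\varpi(\zeta\le k)\le k\varepsilon$. Following any fixed path of (2), rounded to the lattice, bounds the left side below by $e^{-n(\text{its cost})-o(n)}$. $\square$

**Lemma 11 (Multiple mergers).** *There is $\beta=\varepsilon^{3/2}e^{o(n)}$ with the following property. For $k\in\{3,4\}$, any $k$ inputs and any $\ell\ge B$, the probability that they form $k$ classes at layer $\ell$ and at most $k-2$ classes at layer $\ell+2B$ is at most $\beta$.*

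*Proof.* By Lemma 9, the probability of staying in distinct classes from layer $\ell-B$ to $\ell$ without visiting $\nu^\circ$ is at most $e^{-n^2}$. Apply the strong Markov property at the first visit. At the cost of a factor $(n+1)^{16}$, it suffices to bound the probability that independent uniform inputs form at most $k-2$ classes after $3B$ layers.

For a triple, Proposition 13 and (8) give the bound $\varepsilon^{3/2}e^{o(n)}$. If $a_i$ are the class measures, two disjoint pairs both merge with probability $\mathbb E(\sum a_i^2)^2\le\mathbb E\sum a_i^3$. The right side is the probability for a triple. $\square$

From now on, fix a small $\delta>0$ and assume $L\ge e^{n(\tau_*/2+\delta)}$. Set $t=\varepsilon L$ and $M_0=\lceil e^{n(\tau_*-\delta)/2}\rceil$. Then $\varepsilon M_0^2$, $\beta M_0/\varepsilon$ and $1/(tM_0)$ are all exponentially small.

### S3.2 The number of classes

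**Lemma 12.** *For large $n$, $\;\mathbb E\bar p\le2t$ and $\mathbb E[1/\bar p]\le1+C/t$.*

*Proof.* For two uniform inputs, (8), Lemma 10 and the Markov property give
$$\mathbb E\bar p=\mathbb P(\zeta\le L)\le\varepsilon e^{o(n)}+(1+o(1))\varepsilon L.$$

Next, $\mathbb E[1/\bar p]$ is the expected number of classes at layer $L$. Start from $N\le M_0$ classes, and let $N'$ remain after $B$ layers. During the next $2B$ layers, the number lost is at least the number of merged pairs minus the number of merged triples, since $k-1\ge\binom k2-\binom k3$. By Lemmas 10 and 11, and since $sN\le1$, the expected loss over all $3B$ layers is at least
$$\mathbb E\Big[N-N'+(1-o(1))s\binom{N'}2\Big]-\beta\binom N3\ge\frac s2\binom N2 .$$

If $N>M_0$, apply this to $\lfloor N/M_0\rfloor$ disjoint groups of $M_0$ classes. In both cases the expected loss is at least $cs\,\varphi(N-1)$, where $\varphi(x)=x^2/(1+x/M_0)$ is convex and increasing.

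Let $1+x_j$ be the expected number of classes after $3Bj$ layers. Jensen's inequality gives $x_{j+1}\le x_j-cs\,\varphi(x_j)$. Therefore
$$csj\le\int_{x_j}^{2^n}\frac{dx}{\varphi(x)}\le\frac2{x_j}+\frac n{M_0}.$$
Take $j=\lfloor L/3B\rfloor$ and use $n/M_0=o(t)$. $\square$

Now take $M\le M_0$ independent uniform inputs, and let $N_j$ be their number of classes after $jB$ layers. Let $f$ be a function on $\{1,\dots,M\}$ with first differences $O(1/M)$ and second differences $O(1/M^2)$. Put $\nabla f(k)=f(k)-f(k-1)$ and $\mathcal Lf(k)=-\binom k2\nabla f(k)$, with $\nabla f(1)=0$. We claim that, uniformly while $jsM$ is bounded,
$$\mathbb Ef(N_j)=f(M)+s\sum_{i<j}\mathbb E\,\mathcal Lf(N_i)+o(1).\tag{9}$$

By (8), $\mathbb E(M-N_2)\le M^2\varepsilon e^{o(n)}\to0$. For $j\ge3$, consider the classes present at layer $(j-2)B$. Let $P_j$ count their pairs that merge during layers $((j-1)B,jB]$, and put $E_j=N_{j-2}-N_j$.

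- By Lemma 10, the mean of $P_j$ given layer $(j-2)B$ is $(1+o(1))s\binom{N_{j-2}}2$.
- The loss $N_{j-1}-N_j$ differs from $P_j$ by at most three times the number of triples merged by layer $jB$. By Lemma 11, this has mean $O(M^3\beta)$.
- Choose a spanning forest of the mergers, which has $E_j$ edges. Any two edges give three or four classes whose number drops by at least two. So $\mathbb E[E_j(E_j-1)]=O(M^4\beta)$.

Taylor expansion gives
$$f(N_j)-f(N_{j-1})=-(N_{j-1}-N_j)\nabla f(N_{j-2})+O\big(E_j(E_j-1)/M^2\big).$$
The mean of the right side is $s\,\mathbb E\,\mathcal Lf(N_{j-2})+o(sM)+O(M^2\beta)$, and $M^2\beta=o(sM)$. Summing proves (9), since shifting the index costs only $O(sM)=o(1)$.

### S3.3 Proof of Theorem 3

Lemma 10 gives the exponent of $\varepsilon$. For the entropy, it suffices to treat sequences along which $t$ converges in $[0,\infty]$. By monotonicity of $H_L$, we may assume that $B$ divides $L$.

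*Case $t\to\infty$.* By Lemma 12, $0\le\mathbb E\log(1/\bar p)\le\log(1+C/t)\to0$. Also $\mathcal H(t)\to0$.

*Case $t\to t_\infty\in(0,\infty)$.* For fixed $M$, (9) is, up to $o(1)$, the forward equation for the number of blocks in Kingman's coalescent on $M$ elements. By Gronwall's lemma,
$$\mathbb E\bar p^{\,M-1}=\mathbb P(N_{L/B}=1)$$
converges to the probability that $M$ elements share a block at time $t_\infty$. So $\bar p$ converges in law to the frequency of the block containing a given element. Lemma 12 makes $\log\bar p$ uniformly integrable. Hence $\mathbb E\log(1/\bar p)\to\mathcal H(t_\infty)$.

*Case $t\to0$.* Fix $\lambda\in(0,2)$ and let $M=\lceil\lambda/t\rceil$. Write $m_a(\theta)=\mathbb E(N_j/M)^a$ at $\theta=jsM$. For each integer $a\ge1$, (9) gives
$$m_a(\theta)=1-\frac a2\int_0^\theta m_{a+1}+o(1).$$
Iterating $k$ times and using $0\le m_a\le1$,
$$m_1(\lambda)=\sum_{i<k}(-\lambda/2)^i+O\big((\lambda/2)^k\big)+o(1).$$
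Thus $m_1(\lambda)\to(1+\lambda/2)^{-1}$. On the other hand, with $y=\bar p/t$,
$$\frac{\mathbb EN_{L/B}}M=\frac1M\sum_{i<M}\mathbb E(1-\bar p)^i=\frac1\lambda\int_0^\lambda\mathbb Ee^{-xy}\,dx+o(1).$$

By Lemma 12, $\mathbb Ey$ and $\mathbb E[1/y]$ are bounded. Every limit law of $y$ has Laplace transform $(1+x/2)^{-2}$ on $(0,2)$, so it is the Gamma law of shape $2$ and scale $\frac12$. Uniform integrability gives $\mathbb E\log y\to1-\gamma-\log2$, that is,
$$\mathbb E\log(1/\bar p)=\log(2/t)-1+\gamma+o(1).$$
The function $\mathcal H(t)$ has the same expansion, because $t\mathcal N_t\to2$, $\mathbb E\mathcal N_t\le1+2/t$ and $\mathbb E[1/\mathcal N_t]\le t$. $\square$

## A Proof of the three-point inequality

**Proposition 13.** *Three independent uniform inputs are in one class at layer $\ell$ with probability at most $\mathbb P(\zeta\le\ell)^{3/2}$, where $\zeta$ refers to two independent uniform inputs.*

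*Proof.* We first prove a weighted form of Popoviciu's inequality. For real $a_1,\dots,a_4$,
$$\sum_{i<j}\big(|a_i|+|a_j|-|a_i+a_j|\big)=2\sum_{a_i>0>a_j}\min(|a_i|,|a_j|)\ge\sum_i|a_i|-\Big|\sum_ia_i\Big|.$$
Take $a_i=\pi_i(x_i-u)$, where $\pi$ is a probability vector. This proves
$$\sum_{i<j}(\pi_i+\pi_j)\,f\Big(\frac{\pi_ix_i+\pi_jx_j}{\pi_i+\pi_j}\Big)\le2\sum_i\pi_if(x_i)+f\Big(\sum_i\pi_ix_i\Big)$$
for $f(x)=|x-u|$. Equality holds for affine $f$, so the inequality holds for every convex $f$. For a probability $\nu\ll\pi$, take $f(x)=x\log x$ and $x_i=\nu_i/\pi_i$. We obtain
$$\sum_{e=1}^3\mathrm{KL}(\nu^e\|\pi^e)\le2\,\mathrm{KL}(\nu\|\pi),\tag{10}$$
where $\nu^e,\pi^e$ are the laws induced on the three partitions of four points into two pairs.

For each neuron of layers $0,\dots,\ell$, in order, record the three pairwise products of its values on the three inputs. This record takes four values, and its three components are exactly these three partitions. Given the whole past, the law of component $e$ depends only on the past of that component, through its overlap.

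Let $\mathsf P$ be the law of the sequence of records, and let $\mathsf Q$ be that law conditioned on the triple merger. Apply (10) at each step of the chain rule. Convexity of relative entropy lets us reduce the conditioning to each component's own past. This gives
$$\sum_e\mathrm{KL}(\mathsf Q^e\|\mathsf P^e)\le2\,\mathrm{KL}(\mathsf Q\|\mathsf P)=-2\log\mathbb P(\text{triple merger}).$$
Each $\mathsf Q^e$ is supported on an event of $\mathsf P^e$-probability $\mathbb P(\zeta\le\ell)$. So each term on the left is at least $-\log\mathbb P(\zeta\le\ell)$. $\square$
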